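# AN ELEMENTARY PROOF THAT IDENTIFIABLE FINITE MIXTURES OF A CONTINUOUS, σ-COMPACT FAMILY CAN BE ESTIMATED CONSISTENTLY

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Teicher [13] and Yakowitz and Spragins [16] showed that, for many families of cdf's (cumulative distribution functions), a finite mixture determines its mixing distribution. Yakowitz [15] proved that the mixing distribution then has a strongly consistent estimator, provided the family is weakly continuous in its parameter and the parameter set is a countable union of compact sets. No bound on the number of components is assumed.

Section 2 gives a short proof of this theorem under the same hypotheses. A single integer bounds the number of components, the range of their parameters, and the error allowed in fitting the data. The estimator takes the least value of this integer for which a fit exists. The only fact used about sampling is the variance of the binomial distribution. Section 3 gives examples and shows that the hypothesis on the parameter set cannot be omitted. Section 4 notes a consequence for empirical Bayes problems.

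**1. Introduction.** Let $\mathfrak F=\{F_\theta:\theta\in\Theta\}$, $\Theta\subset R^m$, be a family of cdf's on $R^n$. Write $\mathcal G$ for the probability distributions on $\Theta$ with finite support, regarded as cdf's on $R^m$. If $G\in\mathcal G$ has masses $p_i$ at the points $\theta_i$, its *finite mixture* is

$$Q(G)=\sum_i p_iF_{\theta_i}. \tag{1}$$

The finite mixtures are *identifiable* if $Q$ is one-to-one on $\mathcal G$. Given independent observations $X_1,X_2,\ldots$ with cdf $Q(G)$, we seek estimates which converge to $G$ with probability 1, for every $G\in\mathcal G$.

The construction in [15] exhausts $\mathcal G$ by compact sets and finds a modulus of continuity for $Q^{-1}$ on the image of each. The exponential inequality of Kiefer and Wolfowitz then converts these moduli into a schedule of sample sizes. The supporting results use Prohorov's metric and the continuity theorem for characteristic functions.

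Later work lets the data choose the model. Closest to the present paper is the rule of Henna [7] for mixtures of continuous distributions: take the fewest components for which the minimum distance to the empiric distribution function (df) is below a threshold. Donoho [6] similarly minimizes the number of components over a neighborhood of the empiric df. Chen and Kalbfleisch [1] penalize a distance. James, Priebe and Marchette [9] and Ho, Nguyen and Ritov [8] compare smoothed densities. Wei, Mukherjee and Nguyen [14] treat a broad class of distances, including Hilbert space distances. A very general argument through Doob's theorem is given by Miller [11], but it leaves an exceptional null set of mixing distributions and so does not prove the theorem of [15].

The threshold rule offers the shortest earlier route known to us, and we simplify it in two ways. First, its threshold is ordinarily justified by a law of the iterated logarithm or an exponential inequality. We use a mean square distance and revise the estimate only at sample sizes $k^4$, so that Markov's inequality suffices in every dimension, for discrete and continuous laws alike. Second, we let the threshold grow with the model. The search then always ends, and one inequality confines the entire sequence of estimates to one compact set. The estimator requires no distance minimization, no selection theorem, no default value for failure to fit, and no knowledge of a modulus of continuity.

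The underlying ideas are not claimed as new. The compactness step is already in [15], and mean square fitting of mixture cdf's goes back to Choi and Bulgren [2]. Stopping at the first compact set compatible with the data is the method of expanding compacta for ill-posed equations [5], with relatives in the tests of Cover [3] and Dembo and Peres [4]. Summing variances along a sparse sequence is a classical device in proofs of the strong law.

**2. The estimator and the proof of its consistency.** As in [15], the error of an estimate is measured by the Lévy metric

$$L(G,G')=\inf\{\epsilon>0:\ G(y-\bar\epsilon)-\epsilon\le G'(y)\le G(y+\bar\epsilon)+\epsilon\ \text{ for all } y\}, \tag{2}$$

where $\bar\epsilon=(\epsilon,\ldots,\epsilon)$. Fit to the data is measured by

$$\|f\|=\Big(\int f^2\,d\gamma\Big)^{1/2},$$

where $\gamma$ is the standard normal law on $R^n$. Two cdf's are at most 1 apart in this norm. If their distance is 0, they agree almost everywhere, and hence everywhere by continuity from above.

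Call $\mathfrak F$ *weakly continuous* if $\theta_r\to\theta$ in $\Theta$ implies $F_{\theta_r}(x)\to F_\theta(x)$ at each continuity point $x$ of $F_\theta$. By (2), convergence in $L$ implies convergence at continuity points, so this covers the $L$-continuous families of [15].

Suppose $\Theta$ is the union of nonempty compact sets $B_1\subset B_2\subset\cdots$, and put

$$S_j=\Big\{(p_1,\ldots,p_j,\theta_1,\ldots,\theta_j):\ p_i\ge0,\ \sum p_i=1,\ \theta_i\in B_j\Big\}.$$

This is a compact subset of Euclidean space. For $s\in S_j$, let $G_s$ be the sum of the masses $p_i$ placed at the points $\theta_i$, and let $\mathcal G_j=\{G_s:s\in S_j\}$. Zero masses and repeated points are allowed, so the sets $\mathcal G_j$ increase to $\mathcal G$.

LEMMA 1. *If $\mathfrak F$ is weakly continuous, then on $S_j$ the map $s\mapsto G_s$ is continuous in $L$, and $s\mapsto Q(G_s)$ is continuous in norm.*

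PROOF. If $\sum|p_i-p_i'|\le\epsilon$ and $|\theta_i-\theta_i'|\le\epsilon$ for all $i$, then $L(G_s,G_{s'})\le\epsilon$ by (2).

A cdf is continuous almost everywhere, since its discontinuities lie on the countably many hyperplanes determined by the atoms of its marginals. By bounded convergence, $\theta\mapsto F_\theta$ is therefore continuous in norm. So is the finite sum (1), as a function of $s$. ∎

LEMMA 2. *Let $H_k$ be the empiric df of the first $k^4$ of a sequence of independent observations with cdf $H$. For every $J>0$, with probability at least $1-J^{-2}$,*

$$\|H_k-H\|<J/k\qquad\text{for all }k\ge1. \tag{3}$$

PROOF. The variable $k^4H_k(x)$ is binomial, so $E(H_k(x)-H(x))^2\le 1/(4k^4)$. Integration in $x$ gives $E\|H_k-H\|^2\le1/(4k^4)$. By Markov's inequality, the $k$th inequality in (3) fails with probability at most $1/(4J^2k^2)$. These bounds sum to less than $J^{-2}$. ∎

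***Algorithm for estimating the mixing distribution.***

*Conditions.* (A) The finite mixtures of $\mathfrak F$ are identifiable. (B) $\mathfrak F$ is weakly continuous. (C) $\Theta$ is the union of an increasing sequence of nonempty compact sets $B_j$.

*Step 1.* Given $v$ observations, let $k=\lfloor v^{1/4}\rfloor$ and form the empiric df $H_k$ of the first $k^4$.

*Step 2.* Find the least positive integer $j$ for which some $s\in S_j$ satisfies

$$\|Q(G_s)-H_k\|<j/k. \tag{4}$$

The estimate is $\hat G_k=G_s$ for such an $s$.

The search ends by $j=k+1$, since the left side of (4) is at most 1. The proof below applies to any measurable choice of $s$. To obtain one, fix a dense sequence in each $S_j$ and take its first term satisfying (4). There is such a term whenever (4) has a solution, because the solutions form an open subset of $S_j$ by Lemma 1. The estimate is then determined by countably many inequalities between Borel functions of the data.

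THEOREM. *Assume* (A), (B) *and* (C). *For every positive integer $J$ and every $\epsilon>0$ there is a number $r$ such that, for all $G\in\mathcal G_J$,*

$$P_G\big[L(\hat G_k,G)<\epsilon\ \text{ for all }k\ge r\big]\ge1-J^{-2}. \tag{5}$$

*Consequently, for every $G\in\mathcal G$, $L(\hat G_k,G)\to0$ with probability 1.*

PROOF. Let $G\in\mathcal G_J$ and suppose that (3) holds with $H=Q(G)$. Then, for every $k$, the distribution $G$ itself satisfies (4) with $j=J$. The search therefore stops at some $j\le J$, and the triangle inequality gives

$$\hat G_k\in\mathcal G_J,\qquad \|Q(\hat G_k)-Q(G)\|<2J/k\qquad\text{for all }k. \tag{6}$$

By Lemma 1, the pairs $(s,t)\in S_J\times S_J$ with $L(G_s,G_t)\ge\epsilon$ form a compact set. On this set $\|Q(G_s)-Q(G_t)\|$ is continuous and, by (A), positive. Hence it is bounded below by some $\delta>0$. Thus (6) forces $L(\hat G_k,G)<\epsilon$ for $k\ge r=2J/\delta$, and Lemma 2 gives (5).

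A given $G\in\mathcal G$ belongs to $\mathcal G_J$ for all large $J$. Letting $J\to\infty$ shows that $\limsup_k L(\hat G_k,G)\le\epsilon$ with probability 1. Now take $\epsilon=1,\frac12,\frac13,\ldots$. ∎

Since $k\to\infty$ with $v$, this proves both conclusions of [15], convergence in probability and convergence with probability 1. It also gives tail bounds of the kind obtained there. With $J=2^j$ and $\epsilon=1/j$, (5) supplies a sample size, the same for all $G\in\mathcal G_j$, beyond which the error ever reaches $1/j$ with probability at most $4^{-j}$. As in [15], the conclusion concerns $G$ as a distribution. We make no assertion that the number of mass points of $\hat G_k$ converges.

**3. Families covered by the theorem, and the role of condition (C).** Every family admitted by the algorithm of [15] is admitted here. Consider, for instance, the nonsingular $n$-dimensional normal laws with mean $\mu$ and covariance matrix $\Lambda$. Condition (A) is proved in [16]. Condition (B) holds because $\mu+\Lambda^{1/2}Z$, with $Z$ standard normal, depends continuously on $(\mu,\Lambda)$. For (C), let $B_j$ consist of the pairs with $|\mu|\le j$ and all eigenvalues of $\Lambda$ in $[1/j,j]$.

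The translates $F(x-\theta)$ of any one-dimensional cdf also qualify, with (A) again supplied by [16]. When $F$ has a jump, this family is not continuous in the supremum norm, so that norm could not have been used in Lemma 1.

Condition (C) is assumed in the algorithm of [15], although the introduction of that paper asks only that $\Theta$ be a Borel set. The weaker assumption does not suffice. The following example uses a Baire class obstruction of the kind studied by Le Cam and Schwartz [10], applied to Cover's problem [3] of deciding whether a mean is rational.

Let $\chi$ be the indicator of the rationals, let $\Theta$ be the Borel set $\{(a,\chi(a)):a\in R\}$, and let $F_{(a,\chi(a))}$ be normal with mean $a$ and variance 1. Then (A) holds by [13], and (B) is clear. Suppose that estimators $T_v$, based on $v$ observations, were consistent in probability. Let $\pi_v(a)$ be the probability, when $G$ is the point mass at $(a,\chi(a))$, that $T_v$ puts more than half its mass on points with second coordinate 1. Consistency gives $\pi_v(a)\to\chi(a)$ for every $a$. Each $\pi_v$ is continuous, since the joint density of the sample varies continuously with $a$ in $L^1$. By Baire's theorem, a pointwise limit of continuous real functions on $R$ has a point of continuity. But $\chi$ has none.

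**4. A consequence for empirical Bayes problems.** One method of Robbins [12] is to act as though an estimate of the prior $G$ were the prior itself. The application in [15] needs estimates converging weakly to $G$ with probability 1, and under (A)–(C) the theorem provides them.

The proof gives a little more. With probability 1, for every continuous real function $f$ on $\Theta$, bounded or not,

$$\int f\,d\hat G_k\to\int f\,dG. \tag{7}$$

Indeed, with probability 1, (6) holds for some $J$, so we may write $\hat G_k=G_{s_k}$ with every $s_k$ in the compact set $S_J$. By the theorem and Lemma 1, each limit point $s$ of $\{s_k\}$ has $G_s=G$. Since $\sum p_if(\theta_i)$ is continuous on $S_J$, (7) follows.

For example, suppose the $F_\theta$ have densities $f_\theta(x)$, with respect to a common measure, which are continuous in $\theta$. Apply (7) to $f_\theta(x)$ and to the coordinates of $\theta f_\theta(x)$. With probability 1, the posterior mean of $\theta$ computed from $\hat G_k$ converges to the one computed from $G$ at every $x$ where the true mixture density is positive, even when $\Theta$ is unbounded.
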